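# How Many Learners Can Double Machine Learning Combine? The Optimal Rate of Convex Aggregation for Linear Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Double/debiased machine learning (DML) for a linear functional requires an outcome regression $g_0$ and a Riesz representer $\alpha_0$. Çetin (2026) selects each from a finite library and competes with the best pair of candidates. We determine the cost of competing with the best pair of *convex combinations*. Let $a$ and $b$ be the $L^2$ errors of these combinations, and let $M$ be the total number of candidates. We assume bounded outcomes, representers and candidates, a mean-square continuous functional, and a dominated model. We prove: (i) an estimator that knows neither $a$ nor $b$ attains the efficient linear expansion with mean absolute remainder $O\big(ab+(a+b)/\sqrt n+\sqrt{\log(1+M/n)/n}\big)$; (ii) this rate, truncated at one, cannot be improved for a treatment-specific mean and a particular library; and (iii) in that example, no cross-fitted DML estimator with convexly combined nuisances is uniformly $\sqrt n$-consistent once $M\ge n^{1/2+\epsilon}$. The worst-case threshold for efficient inference is therefore exactly $M=o(n)$, and stacking does not reach it. No eigenvalue or leverage condition is needed. The estimator in (i) comes from a nonconstructive minimax argument. An explicit version reaches the same threshold when, in addition, $b=O(n^{-1/4})$.

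**Keywords:** Debiased Machine Learning; Riesz Representers; Stacking; Optimal Aggregation; Minimax Lower Bounds. **JEL Classification:** C14, C21, C52.

## 1 Introduction

The DML estimator of Chernozhukov et al. (2018) is efficient when its two nuisance estimates are consistent and the product of their errors is $o_p(n^{-1/2})$. Researchers rarely know which learners meet this requirement. Çetin (2026) therefore lets the data choose: the regression is selected by prediction risk and, separately, the representer by Riesz risk. Under a refit-stability condition, the resulting estimator is efficient for libraries of polynomial size, provided each contains a candidate with error $o_p(n^{-1/4})$.

This paper asks how far that oracle guarantee can be strengthened. Every candidate may be inconsistent while a weighted average of them is accurate, which is the reason for stacking (van der Laan et al., 2007; Ahrens et al., 2024). We seek an estimator that is efficient whenever *some pair of convex combinations* is consistent and satisfies the product-rate condition. How large can the library be?

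Existing results point to $\sqrt n$. For estimating a regression function, the optimal excess risk of convex aggregation is of order $M/n$ when $M\le\sqrt n$, and $\sqrt{\log(1+M/\sqrt n)/n}$ beyond (Tsybakov, 2003). Aradillas Fernández et al. (2026) accordingly justify DML with convex aggregation for $M=o(\sqrt n)$, up to a logarithm. Gu (2026), building on Gu et al. (2026), improves on DML for general function classes. In the partially linear model he obtains the rate $n^{-1/2}+ab+\delta^2$, where $\delta$ is the critical radius of the class and the tuning uses the error budgets. He also gives extensions to other functionals. For a convex hull, however, $\delta^2$ can be as large as Tsybakov's rate, so the limit is again $\sqrt n$. The lower bounds of Gu (2026) and Hu and Simchi-Levi (2026) concern the worst class of a given complexity, which need not be the hull of $M$ functions.

Larger dictionaries have been handled under additional structure. Least squares allows $o(n)$ regressors in the partially linear model (Donald and Newey, 1994). Higher-order influence functions (Robins et al., 2008) allow about $n/\log^3n$ regressors with an unknown design, under eigenvalue and leverage conditions (Liu et al., 2026). A library of fitted learners is typically close to collinear, and nothing controls its leverage.

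We show that the price of convex aggregation for a linear functional is

$$\Delta=\Delta_{n,M}:=\sqrt{\frac{\log(1+M/n)}{n}}.\tag{1}$$

Our results assume bounded outcomes, representers and candidates, and a mean-square continuous functional. The design is random and unknown, and both hulls may be misspecified.

(i) In a dominated model, some estimator has remainder $O(ab+(a+b)/\sqrt n+\Delta)$ without knowing $a$ or $b$. For $M\le n$, an explicit estimator has the same bound with one extra term, $b\sqrt\Delta$.

(ii) For a treatment-specific mean and a particular library, all three terms are necessary, up to truncation at one. Uniformly efficient inference is possible there if and only if $M=o(n)$.

(iii) In the same example, with $M\ge n^{1/2+\epsilon}$, every cross-fitted DML estimator with nuisances in the two hulls has worst-case error of order at least $\sqrt{\log n/n}$. This covers all selection and stacking criteria, whether coupled or decoupled.

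The necessity of the product $ab$ is known from Balakrishnan et al. (2023) and Jin and Syrgkanis (2024). Our lower bound for $\Delta$ uses the sparse mixtures familiar from quadratic functionals and approximate sparsity (Collier et al., 2017; Bradic et al., 2019). The main work is the matching upper bound with no logarithmic loss. We use a leave-one-out ridge regression with one penalty per candidate, and observe that choosing the penalties is a bandit problem. The explicit rule uses the potential of Audibert and Bubeck (2009). The general rule adapts the Bayesian argument of Lattimore and Szepesvári (2019). The quantity $n\Delta$ is also the order of Spencer's (1985) discrepancy bound, which Pesenti and Vladu (2022) derive with related potentials.

Section 2 sets out the framework and Section 3 the estimator. Sections 4 and 5 give the upper and lower bounds, and Section 6 concludes. Proofs are in Appendix A.

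## 2 General Framework

### 2.1 Setup and notation

Let $W_1,\dots,W_n$ be i.i.d. with law $P$. Each observation contains a scalar outcome $Y$ and features $V$. Write $g_0(V)=\mathbb E[Y\mid V]$ and $\|h\|^2=\mathbb E\,h(V)^2$. The target is

$$\theta_0=\mathbb E\,m(W,g_0),$$

where $m$ is known and linear in its second argument, a bounded measurable function. We take $m$ to preserve joint measurability when that function depends on a parameter. The representer satisfies $\mathbb E\,m(W,h)=\mathbb E[\alpha_0(V)h(V)]$ for all such $h$. The efficient influence function is

$$\psi_0(W)=m(W,g_0)-\theta_0+\alpha_0(V)\{Y-g_0(V)\},$$

with variance $\sigma^2_{\rm eff}$. With $P_n$ the empirical mean, we measure an estimator by its remainder

$$\mathcal E_n(\hat\theta)=\mathbb E\,\big|\hat\theta-\theta_0-P_n\psi_0\big|.$$

### 2.2 Libraries and the convex oracle

Let $\mathcal G$ and $\mathcal A$ be nonempty finite lists of candidates for $g_0$ and $\alpha_0$. Pool them as $f_1,\dots,f_M$, and set

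$$a=\min_{g\in\operatorname{conv}\mathcal G}\|g-g_0\|,\qquad b=\min_{\alpha\in\operatorname{conv}\mathcal A}\|\alpha-\alpha_0\|.$$

The candidates are fixed functions until Corollary 1, which treats trained learners. We often use two facts about (1): $\sqrt{\min(M,n)}/n\le2\Delta$ and $\Delta\le\sqrt M/n$.

### 2.3 Assumptions

**Assumption 1 (Boundedness and continuity).** For a known $B\ge1$, the functions $|Y|$, $|\alpha_0|$ and $|f_1|,\dots,|f_M|$ are at most $B$, and $\mathbb E\,m(W,h)^2\le B^2\|h\|^2$ for all bounded $h$.

**Assumption 2 (Domination).** $P$ is absolutely continuous with respect to a known $\sigma$-finite measure $\mu$.

For the average treatment effect (ATE), the conditions on $m$ and $\alpha_0$ follow from strong overlap. Unlike Çetin (2026), we require a bounded scalar outcome. Assumption 2 imposes neither bounds nor smoothness on the density. Throughout, $C$ denotes a constant that depends only on $B$.

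## 3 The pooled leave-one-out algorithm

### 3.1 A symmetric leave-one-out smoother

Fix feature values $v_1,\dots,v_k$, and identify a function with its vector of values at these points. Write $|\cdot|_2$ for the Euclidean norm. Given weights $\eta_j>0$ with $\sum_j\eta_j\le1$, define

$$K=\frac1{2B^2}\sum_{j=1}^M\eta_jf_jf_j^\top,\qquad R=(\operatorname{diag}\omega+K)^{-1},$$

where $\omega$ maximizes $\log\det(\operatorname{diag}\omega+K)-\sum_i\omega_i$ over $[1/2,1]^k$.

**Lemma 1 (Residual matrix).** *If $|f_j|\le B$ for all $j$, then $R$ is continuous in $K$ and equivariant under permutations of the points. Moreover:*

*(a) $R_{ii}=1$ for all $i$, and $0\preceq R\preceq2I$.*

*(b) $f^\top Rf\le2B^2\sum_jw_j^2/\eta_j$ for $f=\sum_jw_jf_j$, and $|Rf_j|_2^2\le4B^2\min(k,1/\eta_j)$.*

*(c) $\|I-R\|_F^2\le4\min(M,k)$.*

By (a), the $i$th entry of $(I-R)Y$ predicts $Y_i$ without using it.

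### 3.2 The estimator

Let $n\ge4$ and $N=\lfloor n/4\rfloor$. A *rule* specifies, for each $t\in\{0,\dots,N-1\}$, a block size $k_t\in[N,2N-t]$ and a measurable choice of the weights $\eta$. The weights may depend on a history of $t$ complete observations, on the *features* of $k_t$ further observations, and on an auxiliary uniform variable.

**Algorithm 1 (Pooled leave-one-out estimator).**

1. Draw an ordering of the sample, a value of $t$, and the auxiliary variable, all uniformly. Call the first $t$ observations the history and the next $k=k_t$ the block.
2. For each $i$ in the block, define $h_i(v)$ as follows. Replace $V_i$ by $v$, compute $\eta$ from the rule, compute $R$ on the block, and set $h_i(v)=-\sum_{i'\ne i}R_{ii'}Y_{i'}$.
3. Return $\hat\theta=\mathbb E^*\big[k^{-1}\sum_im(W_i,h_i)\big]$, where $\mathbb E^*$ averages over step 1.

The algorithm fits no representer. Candidates for $\alpha_0$ enter as additional regressors for $Y$.

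Its error is governed by the random positive semidefinite form

$$\langle f,h\rangle_*=\mathbb E^*[f^\top Rh/k],\qquad Q(h)=\mathbb E\langle h,h\rangle_*,$$

with $R$ evaluated at the observed features. Lemma 1(a) and Cauchy–Schwarz give

$$Q(h)\le2\|h\|^2,\qquad \mathbb E|\langle f,h\rangle_*|\le\sqrt{Q(f)Q(h)}.\tag{2}$$

**Proposition 1 (Error decomposition).** *Under Assumption 1, every rule satisfies*

$$\mathcal E_n(\hat\theta)\le\mathbb E|\langle\alpha_0,g_0\rangle_*|+C\sqrt{\{Q(g_0)+Q(\alpha_0)\}/n}+C\Delta.$$

*Proof.* Appendix A.2. □

### 3.3 Choosing the weights

We want every candidate to be nearly orthogonal to both nuisances in the form $\langle\cdot,\cdot\rangle_*$. By Lemma 1(b), one observation measures the imbalance of $f_j$ with variance $O(1/(n\eta_j))$. The same variance arises in a bandit problem that spreads $n$ pulls per round according to $\eta$. Over $n$ rounds this suggests an average imbalance of $\sqrt M/n$.

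**Definition 1 (Explicit rule).** Let $k_t=2N-t$, $\kappa=1/(6B^2)$ and $S_0=0$. Given scores $S_t(j,s)$ for $j\le M$ and $s=\pm1$, choose $\nu_t>\max S_t$ so that the numbers $\pi_t(j,s)=\{\nu_t-S_t(j,s)\}^{-2}$ sum to one. Set

$$\eta_{t,j}=\tfrac12\{\pi_t(j,1)+\pi_t(j,-1)\}+\tfrac1{2M}.$$

Let $R_t$ be the resulting matrix on $V_{t+1},\dots,V_{2N}$, indexed by observation. Update

$$G_t(j)=(R_tf_j)_{t+1}Y_{t+1},\qquad S_{t+1}(j,s)=S_t(j,s)+\kappa sG_t(j).$$

**Proposition 2 (Balance for the regression).** *Under Assumption 1 and $M\le n$, the explicit rule satisfies*

$$\max_j\mathbb E|\langle f_j,g_0\rangle_*|\le C\Delta+2B\sqrt{Q(g_0)/N}.$$

*Proof.* Appendix A.3. □

The representer is harder to treat, because the features that define $R$ also carry information about $\alpha_0$. For the ATE, they contain the treatment indicators. A minimax argument handles this dependence.

**Proposition 3 (Balance for both nuisances).** *There is a rule, depending only on $n$, $B$, $\mu$, $m$ and the library, such that for every $P$ satisfying Assumptions 1–2,*

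$$\max_j\max_{\gamma\in\{g_0,\alpha_0\}}\mathbb E|\langle f_j,\gamma\rangle_*|\le C\Delta+2B\Big\{\sqrt{Q(g_0)/N}+\sqrt{Q(\alpha_0)/N}\Big\}.$$

*Proof.* Appendix A.4. □

## 4 Oracle inequalities and efficiency

**Theorem 1 (Convex oracle inequality).** *Under Assumptions 1–2, for all $n\ge4$ and all $M$, Algorithm 1 with the rule of Proposition 3 satisfies*

$$\mathcal E_n(\hat\theta)\le3ab+C\left\{\frac{a+b}{\sqrt n}+\sqrt{\frac{\log(1+M/n)}n}\right\}.$$

**Theorem 2 (Explicit estimator).** *Under Assumption 1, for $n\ge4$ and $M\le n$, Algorithm 1 with the explicit rule satisfies*

$$\mathcal E_n(\hat\theta)\le2ab+C\big\{a/\sqrt n+b\sqrt\Delta+\Delta\big\}.$$

*The bound persists if $\mathbb E^*$ is replaced by an average of $n^2$ independent draws.*

For the ATE, the Monte Carlo version requires polynomially many concave programs of dimension at most $n$.

**Corollary 1 (Trained libraries).** *Split the sample into a fixed number of balanced folds. On fold $\ell$, run Algorithm 1 with $M_n=o(n)$ candidates trained on the other folds, and average the estimates in proportion to fold size. Suppose Assumptions 1–2 hold, and the oracle errors satisfy $a_\ell+b_\ell=o_p(1)$ and $a_\ell b_\ell=o_p(n^{-1/2})$. Then the rules can be chosen so that*

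$$\hat\theta-\theta_0=P_n\psi_0+o_p(n^{-1/2}),$$

*and hence $\sqrt n(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N(0,\sigma^2_{\rm eff})$. If also $b_\ell=O_p(n^{-1/4})$, the explicit rule suffices and Assumption 2 is not needed.*

*Proof of Theorems 1–2 and Corollary 1.* Appendix A.5. □

**Remark 1 (Comparison with selection).** For bounded outcomes and $M=o(n)$, the explicit estimator is efficient under the rate conditions of Çetin (2026, Corollary 1). It needs no stability condition, and the rates need hold only for convex combinations. His result allows larger polynomial libraries because its oracle is a single pair.

**Remark 2 (Linear spans).** The hulls cannot be replaced by linear spans. Indicators of $d$ categories span all functions of a discrete covariate, and the minimax error for the ATE is then at least of order $d/(n\log n)$ for $d\le n$ (Zeng et al., 2024).

## 5 Lower bounds

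### 5.1 A treatment-specific mean

Let $W=(Y,D,X)$ with $D\in\{0,1\}$ and $X\in\{-1,1\}^{\mathbb N}$. Take $V=(D,X)$ and $m(W,h)=h(1,X)$. Let $\nu$ be the law of independent fair signs. For functions $u,z$ of $x$ with $|u|,|z|\le1/2$ and $\int u\,d\nu=0$, define $P_{u,z}$ as follows:

- $D$ is a fair coin.
- Given $D=1$, $X\sim\nu$, and $Y\in\{-1,1\}$ has conditional mean $z(X)$.
- Given $D=0$, $X\sim(1+u)\nu$ and $Y=0$.

The propensity score is $1/(2+u)\in[2/5,2/3]$, and

$$g_0=Dz(X),\qquad\alpha_0=D\{2+u(X)\},\qquad\theta_0=\int z(1+u/2)\,d\nu.$$

For $M\ge5$, let $r=\lfloor(M-3)/2\rfloor\ge M/6$ and

$$\mathcal G=\{\pm D/2\}\cup\{DX_j/2\}_{j\le r},\qquad\mathcal A=\{2D\}\cup\{D(2+X_j/2)\}_{j\le r},\tag{3}$$

repeating one element if $M$ is even. Assumptions 1–2 hold with $B=3$ and $\mu=P_{0,0}$. Let $\mathcal P(\bar a,\bar b)$ be the set of laws $P_{u,z}$ with $a\le\bar a$ and $b\le\bar b$.

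### 5.2 Arbitrary estimators

**Theorem 3 (Matching lower bound).** *There is an absolute constant $c>0$ such that, for the libraries (3) and all $n\ge1$, $M\ge5$ and $\bar a,\bar b\in[0,1]$,*

$$\inf_{\hat\theta}\sup_{\mathcal P(\bar a,\bar b)}\mathcal E_n(\hat\theta)\ge c\min\Big\{1,\ \bar a\bar b+\frac{\bar a+\bar b}{\sqrt n}+\Delta\Big\}.$$

*Moreover, $\inf_{\hat\theta}\sup_{\mathcal P(0,0)}\Pr\{|\hat\theta-\theta_0|\ge c\min(1,\Delta)\}\ge c$.*

In particular, uniform $\sqrt n$-consistency is impossible when $M/n\to\infty$. Efficiency is lost earlier.

**Corollary 2 (Exact threshold).** *For the libraries (3) with $M=M_n\ge5$, there is an estimator with $\sqrt n(\hat\theta-\theta_0)/\sigma_{\rm eff}\xrightarrow{d}\mathcal N(0,1)$ along every sequence of laws in $\mathcal P(0,0)$ if and only if $M_n=o(n)$.*

*Proof of Theorem 3 and Corollary 2.* Appendix A.6. □

### 5.3 Selected and stacked DML

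**Definition 2 (Convex-weight DML).** A *convex-weight DML estimator* uses a fixed number of balanced folds, chosen independently of the data. It averages $m(W_i,\hat g_\ell)+\hat\alpha_\ell(V_i)\{Y_i-\hat g_\ell(V_i)\}$ over the sample, where $\ell$ is the fold containing $i$. The pair $(\hat g_\ell,\hat\alpha_\ell)\in\operatorname{conv}\mathcal G\times\operatorname{conv}\mathcal A$ is any, possibly randomized, function of the data outside fold $\ell$.

Applied to the libraries (3), this class includes stacking and the decoupled, composite and one-standard-error selectors of Çetin (2026).

**Theorem 4 (Failure beyond the square root).** *Fix $\epsilon>0$, and use the libraries (3) with $M_n\ge n^{1/2+\epsilon}$. There is $c_\epsilon>0$ such that every convex-weight DML estimator satisfies*

$$\sup_{\mathcal P(0,0)}\Pr\Big\{|\hat\theta-\theta_0|\ge c_\epsilon\sqrt{\log n/n}\Big\}\longrightarrow1.$$

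*Proof.* Appendix A.7. □

For $n^{1/2+\epsilon}\le M_n=o(n)$, the explicit estimator is uniformly efficient on $\mathcal P(0,0)$, while no convex-weight DML estimator is uniformly $\sqrt n$-consistent.

**Remark 3 (The ATE).** Under $P_{u,z}$, the ATE has the same $\theta_0$ and $\psi_0$. Its representer is

$$D(2+u)-(1-D)\{2-u+u^2/(1+u)\}.$$

Use the candidates $D(2+u)-(1-D)(2-u)$ for $u\in\{0,X_1/2,\dots,X_r/2\}$. By Khintchine's inequality, the sparse alternatives in Appendices A.6 and A.7 then have $a=0$ and $b\le C\int u^2d\nu$. The second claim of Theorem 3 therefore holds for the ATE with $a=0$ and $b\le C\Delta$. Theorem 4 holds with $a=0$ and $b\le C\sqrt{\log n/n}$.

## 6 Conclusion

Under Assumptions 1–2, efficient inference can compete with the best convex combinations of $o(n)$ learners, and in the worst case with no more. This is the square of the library size at which the nuisances themselves can be aggregated to accuracy $o(n^{-1/4})$. Better convex weights in the usual score cannot deliver the gain.

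Two questions remain open. We have no explicit rule that removes the term $b\sqrt\Delta$ from Theorem 2. The explicit estimator is also expensive to compute, and we have not studied its numerical performance.

## A Proofs

### A.1 Proof of Lemma 1

The objective is continuous and strictly concave in $\omega$. Its maximizer is therefore unique, continuous in $K$, and equivariant. Since $R^{-1}\succeq I/2$, we have $0\preceq R\preceq2I$. Since $K_{ii}\le1/2$,

$$1/R_{ii}=\min\{x^\top R^{-1}x:x_i=1\}\in[\omega_i,\omega_i+1/2].$$

The $i$th partial derivative of the objective is $R_{ii}-1$. If it were positive, then $\omega_i=1$, which gives $R_{ii}\le1$. If it were negative, then $\omega_i=1/2$, which gives $R_{ii}\ge1$. Both are contradictions, so (a) holds.

For (b), let $\lambda=2B^2\sum_jw_j^2/\eta_j$. Cauchy–Schwarz gives $ff^\top\preceq\lambda K\preceq\lambda R^{-1}$, so $f^\top Rf\le\lambda$. The second claim follows from $R^2\preceq2R\preceq4I$.

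For (c), let $\Omega=\operatorname{diag}\omega$. The matrix $\Omega^{-1}-R=\Omega^{-1}KR$ lies between $0$ and $2I$ and has rank at most $\min(M,k)$. By (a), $I-R$ is its off-diagonal part. □

### A.2 Proof of Proposition 1

**Step 1: Averaging over orderings.** Let $Z_i$ be square-integrable functions of $W_1,\dots,W_{n'}$, where $i\le n'\le n/2$, with $\mathbb E[Z_i\mid W_{-i}]=0$. Let $Z=\sum_iZ_i$, and let $\bar Z$ be its average over all orderings of the full sample. We claim that

$$\mathbb E\bar Z^2\le\tfrac12\sum_i\mathbb EZ_i^2.\tag{4}$$

In the Hoeffding decomposition, the component $Z_{i,S}$ vanishes unless $i\in S$. Hence $\mathbb EZ_S^2\le|S|\sum_i\mathbb EZ_{i,S}^2$.

Write $Z^\tau$ for $Z$ under the ordering $\tau$. Then $(Z^\tau)_S$ vanishes unless $S$ falls among the first $n'$ positions, which happens for at most a fraction $2^{-|S|}$ of orderings. Cauchy–Schwarz gives $\mathbb E\bar Z_S^2\le2^{-|S|}\mathbb E_\tau\mathbb E(Z^\tau)_S^2$. Summing over $S$ yields $\mathbb E\bar Z^2\le\sum_S2^{-|S|}\mathbb EZ_S^2$. Since $|S|2^{-|S|}\le1/2$, (4) follows.

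**Step 2: An exact decomposition.** Let $\zeta(W,h)=m(W,h)-\alpha_0(V)h(V)$. It has mean zero and second moment at most $4B^2\|h\|^2$. Let $\xi_i=Y_i-g_0(V_i)$. The vector with entries $h_i(V_i)-g_0(V_i)$ equals $(I-R)\xi-Rg_0$. Therefore

$$\hat\theta-\theta_0-P_n\psi_0=\mathbb E^*\Big[\frac1k\sum_i\zeta(W_i,h_i-g_0)\Big]-\mathbb E^*\Big[\frac{\alpha_0^\top R\xi}k\Big]-\langle\alpha_0,g_0\rangle_*.$$

**Step 3: The noise terms.** Given the history, the block features and the auxiliary variable, $R$ is fixed. The $\xi_i$ in the block are then independent and centered, with variance at most $B^2$. Thus the second term has second moment at most $2B^2Q(\alpha_0)/N$.

Now fix $t$ and the auxiliary variable. The function $h_i$ does not depend on $W_i$, so (4) applies to $Z_i=\zeta(W_i,h_i-g_0)$. By Lemma 1,

$$\sum_i\mathbb EZ_i^2\le4B^2\,\mathbb E|(I-R)\xi-Rg_0|_2^2\le4B^2\big\{4B^2\min(M,k)+2\,\mathbb E\,g_0^\top Rg_0\big\}.$$

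By Jensen's inequality, the first term has second moment at most $C\{\Delta^2+Q(g_0)/n\}$. □

### A.3 Proof of Proposition 2

**Step 1: A pathwise inequality.** Index the scores by $l=(j,s)$, and define

$$\Phi(S)=\min_{\nu>\max S}\Big\{\nu+\sum_l\frac1{\nu-S(l)}\Big\}.$$

Then $\Phi(0)=2\sqrt{2M}$ and $\Phi(S)\ge\max S$. At $S_t$ the minimizer is $\nu_t$.

Put $\bar\pi_{t,j}=\sum_s\pi_t(j,s)\le2\eta_{t,j}$ and $w_{t,j}=\sum_ss\,\pi_t(j,s)$. With $x=\pi_t(j,s)^{-1/2}$ and $y=\kappa sG_t(j)$, Lemma 1(b) gives $|y|\le2\sqrt2B^2\kappa x\le x/2$. Hence $1/(x-y)\le1/x+y/x^2+2y^2/x^3$. Bounding $\Phi(S_{t+1})$ by the choice $\nu=\nu_t$ and summing over $t<N$ gives

$$\max_j\Big|\sum_tG_t(j)\Big|\le\frac{2\sqrt{2M}}\kappa+\sum_{t,j}w_{t,j}G_t(j)+2\kappa\sum_{t,j}\bar\pi_{t,j}^{3/2}G_t(j)^2.\tag{5}$$

**Step 2: Expectations.** Let $\mathcal H_t$ consist of the events determined by $(W_{1:t},V_{t+1:2N})$ that are invariant under permutations of $V_{t+1:2N}$. These $\sigma$-fields increase with $t$. By induction and equivariance, $S_t$ is $\mathcal H_t$-measurable and $G_t$ is $\mathcal H_{t+1}$-measurable. Exchangeability gives

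$$\mathbb E[G_t(j)\mid\mathcal H_t]=\frac{f_j^\top R_tg_0}{k_t},\qquad\mathbb E[G_t(j)^2\mid\mathcal H_t]\le\frac{4B^4}{N\eta_{t,j}}.$$

The last sum in (5) thus has mean at most $8B^4\sqrt M$. Since $\sum_jw_{t,j}^2/\eta_{t,j}\le2$, Lemma 1(b) bounds the mean of the middle sum by

$$2B\sum_t\mathbb E\sqrt{g_0^\top R_tg_0}\,/k_t\le2BN\sqrt{Q(g_0)/N}.$$

Since $\eta_{t,j}\ge1/(2M)$, the martingale sum $\sum_t\{G_t(j)-f_j^\top R_tg_0/k_t\}$ has second moment at most $8B^4M$. For each $j$, therefore,

$$\mathbb E\Big|\frac1N\sum_t\frac{f_j^\top R_tg_0}{k_t}\Big|\le\frac{C\sqrt M}N+2B\sqrt{Q(g_0)/N}.$$

Averaging over orderings completes the proof. □

### A.4 Proof of Proposition 3

**Step 0: Common notation.** Set $m_1(W,h)=Yh(V)$, $\gamma_1=g_0$, $m_2=m$ and $\gamma_2=\alpha_0$. For each type $c\in\{1,2\}$,

$$\mathbb E\,m_c(W,h)=\mathbb E[\gamma_c(V)h(V)],\qquad\mathbb E\,m_c(W,h)^2\le B^2\|h\|^2,\qquad|\gamma_c|\le B.\tag{6}$$

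Let $\zeta_c(W,h)=m_c(W,h)-\gamma_c(V)h(V)$. Take $k_t=N$, and restrict $\eta$ to the finite set of weight vectors whose entries are positive multiples of $1/(2M)$.

**Step 1: Reduction to a prior.** We may take $\mu$ to be a probability measure, with feature marginal $\mu_V$. A rule is described by conditional probabilities $\rho_t(\eta\mid w_{1:t},v_{1:N})$, realized through the auxiliary variable. These form a convex, weak-* compact subset of a finite product of the spaces $L^\infty(\mu^t\otimes\mu_V^N)$.

A *state* $\vartheta=(P,c,J,\sigma)$ consists of a law satisfying Assumptions 1–2, a type, an index $J\le M$, and a symmetric measurable function $\sigma(W_{1:n})\in\{-1,1\}$. Define

$$\Gamma(\rho,\vartheta)=\mathbb E\big[\sigma\langle f_J,\gamma_c\rangle_*\big]-\frac{2B}N\sum_{c'=1}^2\mathbb E\,\mathbb E^*\sqrt{\gamma_{c'}^\top R\gamma_{c'}}.\tag{7}$$

It suffices to find $\rho$ with $\Gamma(\rho,\vartheta)\le C\Delta$ for all states. The proposition then follows by taking $\sigma$ to be the sign of $\langle f_J,\gamma_c\rangle_*$ and applying Jensen's inequality.

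By domination, $\Gamma(\cdot,\vartheta)$ is a finite sum of integrals of the $\rho_t$ against integrable functions. It is thus affine and weak-* continuous. By compactness, we need only treat finitely many states at a time. By the separating hyperplane theorem, it is then enough to find, for each finitely supported prior on states, a rule whose mean payoff is at most $C\Delta$.

**Step 2: A rule for a given prior.** From now on, expectations include the draw of $\vartheta$. Define the label $L=(c,J,\sigma(W_{1:n}))$, which takes at most $4M$ values. The joint law of $(\vartheta,L,W_{1:n})$ is invariant under permutations of the observations.

Let $q_l$ be the posterior probability of $L=l$ given the history and the block features, in a version symmetric in those features. Let $\bar q_j$ be the induced probability of $J=j$. Use the weights

$$\eta_j=\frac{1+\lfloor M\bar q_j\rfloor}{2M}\ge\frac12\max(\bar q_j,1/M).$$

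They sum to at most one, and Lemma 1(b) gives

$$|Rf_j|_2^2\le8B^2\min(N,M,1/\bar q_j).\tag{8}$$

By permutation invariance, we may evaluate round $t$ of (7) in any fixed ordering. Take the history to be $W_{N:N+t-1}$ and the block to be $(W_1,\dots,W_{N-1},W')$, where $W'=W_{N+t}$ has features $V'$. Define

$$\mathcal F_t=\sigma(V_{1:N-1},W_{N:N+t-1}),\qquad p_l=\Pr(L=l\mid\mathcal F_t),\qquad p_l^+=\Pr(L=l\mid\mathcal F_{t+1}).$$

Given $(\vartheta,\mathcal F_t)$, the observation $W'$ has law $P$. Regard $q_l$ as an $\mathcal F_t$-measurable function $q_l(v)$ of the last block feature. Then $q_l(V')=\mathbb E[p_l^+\mid\mathcal F_t,V']$.

For $l=(c',j,s)$, let $u_l(v)$ be the last entry of $sRf_j$ when the last block feature is $v$. Put

$$\tilde u_l(v)=u_l(v)\min\{1,q_l(v)/p_l\}.$$

If $p_l=0$, set $\tilde u_l=0$ and omit $l$ from the sums below; in that case $q_l(V')=p_l^+=0$ almost surely. Both $u_l$ and $\tilde u_l$ are bounded functions determined by $\mathcal F_t$. Write $m_l,\gamma_l,\zeta_l$ for the objects of type $c'$. We suppress $t$, and evaluate functions at $V'$ unless they are arguments of $m_l$ or $\zeta_l$.

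By exchangeability within the block, the first term of (7) has prior mean $N^{-1}\sum_t\mathbb E[u_L\gamma_L]$.

**Step 3: A one-round decomposition.** Conditioning on $\mathcal F_{t+1}$ gives $\mathbb E\,m_L(W',\tilde u_L)=\mathbb E\sum_lp_l^+m_l(W',\tilde u_l)$. Conditioning on $(\vartheta,\mathcal F_t)$ and using (6) gives $\mathbb E\sum_lp_lm_l(W',\tilde u_l)=\mathbb E\sum_lp_l\tilde u_l\gamma_l$. Hence

$$\begin{aligned}\mathbb E[u_L\gamma_L]={}&\mathbb E\sum_lq_lu_l\gamma_l-\mathbb E\,\zeta_L(W',\tilde u_L)+\mathbb E\sum_l(p_l^+-p_l)m_l(W',\tilde u_l)\\&+\mathbb E[(u_L-\tilde u_L)\gamma_L]+\mathbb E\sum_l(p_l\tilde u_l-q_lu_l)\gamma_l.\end{aligned}$$

The definition of $\tilde u_l$ implies

$$q_l|u_l-\tilde u_l|=(p_l-q_l)_+|\tilde u_l|,\qquad|p_l\tilde u_l-q_lu_l|=(q_l-p_l)_+|\tilde u_l|.$$

The last two terms therefore sum to at most $B\,\mathbb E\sum_l|q_l-p_l||\tilde u_l|$. By conditional Jensen, this is at most $B\,\mathbb E\sum_l|p_l^+-p_l||\tilde u_l|$. With $Z_l=|m_l(W',\tilde u_l)|+B|\tilde u_l|$, we obtain

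$$\mathbb E[u_L\gamma_L]\le\mathbb E\sum_lq_lu_l\gamma_l-\mathbb E\,\zeta_L(W',\tilde u_L)+\mathbb E\sum_l|p_l^+-p_l|Z_l.\tag{9}$$

**Step 4: The first two terms.** Let $\bar f_{c'}=\sum_{j,s}s\,q_{(c',j,s)}f_j$. Since $\sum_j\bar q_j^2/\eta_j\le2$, Lemma 1(b) gives $\bar f_{c'}^\top R\bar f_{c'}\le4B^2$. By exchangeability,

$$\mathbb E\sum_lq_lu_l\gamma_l=\frac1N\sum_{c'}\mathbb E\,\bar f_{c'}^\top R\gamma_{c'}\le\frac{2B}N\sum_{c'}\mathbb E\sqrt{\gamma_{c'}^\top R\gamma_{c'}}.$$

After averaging over $t$, this is cancelled by the second term of (7).

The sign in $L$ depends on the whole sample, so we bound both of its values:

$$\Big|\sum_t\zeta_L(W',\tilde u_L)\Big|\le\sum_{s=\pm1}\Big|\sum_t\zeta_c(W',\tilde u_{(c,J,s)})\Big|.$$

Given $\vartheta$, each inner sum is a sum of martingale differences. By (6), (8) and exchangeability, its second moment is at most $C\min(N,M)$. The second term of (9) therefore averages to at most $C\Delta$.

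**Step 5: The last term.** Fix $\varepsilon\in(0,1/2]$. By Cauchy–Schwarz, the sum over $t$ of the last term of (9) is at most $\sqrt{I_1I_2}$, where

$$I_1=\sum_t\mathbb E\sum_l\frac{(p_l^+-p_l)^2}{(p_l^++p_l)p_l^\varepsilon},\qquad I_2=\sum_t\mathbb E\sum_l(p_l^++p_l)p_l^\varepsilon Z_l^2.$$

For $x\ge0$, the weighted AM–GM inequality gives $x^{1-\varepsilon}\le(1-2\varepsilon)x+2\varepsilon\sqrt x$. Hence

$$\frac{(x-1)^2}{x+1}\le2(\sqrt x-1)^2\le\frac2\varepsilon\big\{1+(1-\varepsilon)(x-1)-x^{1-\varepsilon}\big\}.$$

Apply this to $x=p_l^+/p_l$, which has conditional mean one given $\mathcal F_t$. The resulting sum telescopes:

$$I_1\le\frac2\varepsilon\sum_t\mathbb E\sum_l\big\{p_l^{1-\varepsilon}-(p_l^+)^{1-\varepsilon}\big\}\le\frac2\varepsilon(4M)^\varepsilon.$$

For $I_2$, (6) gives $\mathbb E[Z_l^2\mid\vartheta,\mathcal F_t]\le4B^2\mathbb E[\tilde u_l^2\mid\vartheta,\mathcal F_t]$ for each fixed $l$. Also $p_l^\beta\tilde u_l^2\le q_l^\beta u_l^2$ for $0<\beta\le2$. Let $r_j$ be the last entry of $Rf_j$. Then

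$$\mathbb E\sum_lp_l^{1+\varepsilon}Z_l^2\le4B^2\,\mathbb E\sum_j\bar q_j^{1+\varepsilon}r_j^2.$$

For the other half of $I_2$, we again sum over the sign before conditioning on $(\vartheta,\mathcal F_t)$:

$$\begin{aligned}\mathbb E\sum_lp_l^+p_l^\varepsilon Z_l^2=\mathbb E[p_L^\varepsilon Z_L^2]&\le\sum_s\mathbb E\big[p_{(c,J,s)}^\varepsilon Z_{(c,J,s)}^2\big]\\&\le8B^2\,\mathbb E[\bar q_J^\varepsilon r_J^2]=8B^2\,\mathbb E\sum_j\bar q_j^{1+\varepsilon}r_j^2.\end{aligned}$$

By exchangeability, $r_j^2$ may be replaced by $|Rf_j|_2^2/N$ in the two final expectations. Summing over $t$ and using (8),

$$I_2\le C\max_{\bar q}\sum_j\bar q_j^{1+\varepsilon}\min(N,1/\bar q_j),$$

where the maximum is over probability vectors.

If $M\le N$, take $\varepsilon=1/2$. Then $I_2\le C\sqrt M$ and $I_1I_2\le CM$.

If $M>N$, take $\varepsilon=1/\{2+\log(M/N)\}$. Since $\min(N,1/q)\le N^{1-\varepsilon}q^{-\varepsilon}$, we get $I_2\le CN^{1-\varepsilon}$ and $I_1I_2\le CN\{2+\log(M/N)\}$.

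In both cases $\sqrt{I_1I_2}/N\le C\Delta$. The mean payoff is thus at most $C\Delta$, with $C$ independent of the prior. □

### A.5 Proof of Theorems 1–2 and Corollary 1

**Theorem 1.** Let $\Lambda$ be the left side of Proposition 3, and let $\bar g,\bar\alpha$ be the best convex combinations. Writing $g_0=\bar g+(g_0-\bar g)$ and using (2) gives $Q(g_0)\le\Lambda+a\sqrt{2Q(g_0)}$. The same argument applies to $\alpha_0$, so

$$Q(g_0)\le2a^2+2\Lambda,\qquad Q(\alpha_0)\le2b^2+2\Lambda.\tag{10}$$

Proposition 3 now gives $\Lambda\le C\{\Delta+(a+b)/\sqrt n+\sqrt{\Lambda/n}\}$. Since $1/n\le2\Delta$, it follows that $\Lambda\le C\{\Delta+(a+b)/\sqrt n\}$.

We split according to the order of $a$ and $b$, as in Gu (2026), though here the split occurs only in the analysis. If $b\le a$, decompose $\alpha_0$ around $\bar\alpha$:

$$\mathbb E|\langle\alpha_0,g_0\rangle_*|\le\Lambda+b\sqrt{2Q(g_0)}\le\Lambda+2ab+2b\sqrt\Lambda\le3ab+2\Lambda.\tag{11}$$

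If $a<b$, decompose $g_0$ instead, using the symmetry of the form. Proposition 1 and (10) complete the proof.

**Theorem 2.** Let $\Lambda$ be the left side of Proposition 2. The first bound in (10) still holds, so $\Lambda\le C(\Delta+a/\sqrt n)$ and $Q(g_0)\le C(a^2+\Delta)$. Substituting Proposition 2 directly into $Q(g_0)\le\Lambda+a\sqrt{2Q(g_0)}$ gives the more precise bound

$$\sqrt{Q(g_0)}\le\sqrt2a+2B/\sqrt N+C\sqrt\Delta\le\sqrt2a+C\sqrt\Delta.$$

The first inequality of (11) then bounds $\mathbb E|\langle\alpha_0,g_0\rangle_*|$ by $\Lambda+2ab+Cb\sqrt\Delta$. Since $\eta_j\ge1/(2M)$, Lemma 1(b) gives $Q(\bar\alpha)\le4B^2M/N$, so $Q(\alpha_0)\le C(b^2+M/n)$. Apply Proposition 1.

Because $I-R$ has operator norm at most one, a single draw of $k^{-1}\sum_im(W_i,h_i)$ has second moment at most $B^4$. Using $n^2$ draws adds at most $B^2/n$ to the remainder.

**Corollary 1.** We first check that the rule can be chosen measurably in the training sample $T$. In Appendix A.4, give the rule $T$ as an additional argument. Add to the state any law of $T$ dominated by the relevant power of $\mu$, with $T$ independent of the fold, and let $\sigma$ depend on $T$. Step 1 is unchanged. Steps 2–5 hold with $T$ added to every conditioning $\sigma$-field.

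The payoff is the mean of the conditional payoff given $T$. It is at most $C\Delta$ for every dominated law of $T$, so the conditional payoff is at most $C\Delta$ almost everywhere. Theorem 1 therefore holds conditionally on $T$.

Now $M_n=o(n)$ gives $\Delta=o(n^{-1/2})$. Apply the conditional Markov inequality on each fold and average. For the explicit rule, use Theorem 2 and $b_\ell\sqrt\Delta=o_p(n^{-1/2})$. □

### A.6 Proof of Theorem 3 and Corollary 2

**Step 1: Reduction to testing.** Write $P_0=P_{0,0}$. The density of $P_{u,z}$ with respect to $P_0$ is $1+(1-D)u+DYz$. Two such densities have inner product $1+\frac12\int(uu'+zz')\,d\nu$ in $L^2(P_0)$. Also

$$\theta_0+\psi_0=2DY+H,\qquad H=(1-2D)z(X)+Du(X)\{Y-z(X)\}.$$

With $\tilde\theta=\hat\theta-P_n(2DY)$, the remainder is $\tilde\theta-P_nH$. Under $P_0$ we have $H=0$.

Suppose a prior has the following two properties, for some $\tau,c_0>0$:

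- The likelihood ratio of its $n$-sample mixture $\bar P$ has second moment at most 2 under $P_0^n$.
- Each law in its support satisfies $\Pr(|P_nH|\ge\tau/2)\ge c_0$.

Let $F=\{|\tilde\theta|\ge\tau/4\}$. Either $P_0^n(F)\ge c_0^2/8$, or Cauchy–Schwarz gives $\bar P(F)\le c_0/2$. In either case, the absolute remainder is at least $\tau/4$ with probability at least $c_0^2/8$, under $P_0$ or under some law in the support.

**Step 2: The aggregation term.** Set

$$\ell=\log(2+r/n),\quad\delta=\tfrac14\min\{1,\sqrt{\ell/n}\},\quad k=\big\lfloor\min\{\sqrt r,1/(4\delta)\}\big\rfloor,\quad s=\lfloor r/k\rfloor.$$

Form $k$ disjoint groups of $s$ indices in $\{1,\dots,r\}$. Let $S$ contain one index from each group, chosen uniformly and independently. Put $u=z=\delta\sum_{j\in S}x_j$. Since $k\delta\le1/4$, these laws lie in $\mathcal P(0,0)$.

With $S'$ an independent copy of $S$, the second moment of the likelihood ratio is

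$$\mathbb E(1+\delta^2|S\cap S'|)^n\le\{1+(e^{n\delta^2}-1)/s\}^k\le\exp\{(e^{n\delta^2}-1)k/s\}.$$

Here $e^{n\delta^2}-1\le(2+r/n)^{1/16}-1\le(1+r/n)/16$. Since $16\delta^2\ge1/(2n)$,

$$\frac sk\ge\frac r{2k^2}\ge\frac12\max\Big(1,\frac r{2n}\Big)\ge\frac{1+r/n}6.$$

The second moment is therefore at most $e^{3/8}<2$.

Under each alternative, $\theta_0=\mathbb EH=\tau:=k\delta^2/2$. Using $r\ge M/6$, $\Delta\le\sqrt M/n$ and $\Delta\le\sqrt{6\ell/n}$,

$$\tau\ge\tfrac14\min(\sqrt r\,\delta^2,\delta/4)\ge c\min(1,\Delta).$$

In particular $\tau\ge c/(2n)$. Since $\mathbb EH^2\le C\tau$, we have $\mathbb E(P_nH)^2\le\tau^2+C\tau/n\le C\tau^2$. The Paley–Zygmund inequality verifies the second property in Step 1.

The same testing argument, with $\hat\theta$ and $\theta_0$ in place of $\tilde\theta$ and $P_nH$, proves the second claim of Theorem 3.

**Step 3: The approximation terms.** Suppose $\bar a+\bar b>0$. Let $j$ be uniform on $\{1,\dots,2^n\}$, and put $z=\bar ax_j/2$ and $u=\bar bx_j/2$. These laws lie in $\mathcal P(\bar a,\bar b)$. The second moment of the likelihood ratio is at most $1+2^{-n}(5/4)^n\le2$.

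Here $\mathbb EH=\bar a\bar b/8$, $|H|\le\bar a+\bar b$, and

$$\operatorname{Var}H\ge\tfrac12\operatorname{Var}(H\mid D=1)\ge c(\bar a+\bar b)^2.$$

Thus $\tau^2:=\mathbb E(P_nH)^2$ is of order $(\bar a\bar b)^2+(\bar a+\bar b)^2/n$, and $\mathbb E(P_nH)^4\le C\tau^4$. Paley–Zygmund applied to $(P_nH)^2$ verifies the second property in Step 1. Taking the larger of the bounds from Steps 2 and 3 proves Theorem 3.

**Step 4: The threshold.** If $M_n=o(n)$, apply Theorem 2 and the Lindeberg theorem. In this model $\psi_0$ is uniformly bounded and $\sigma_{\rm eff}$ is bounded away from zero.

Conversely, suppose the stated convergence holds. The laws with $u=0$ and constant $z\in[-1/2,1/2]$ lie in $\mathcal P(0,0)$. They form a smooth parametric model with $\theta_0=z$, score $DY$ at zero, and information $1/2$. Since $\sigma_{\rm eff}^2=2(1-z^2)$, the estimator is best regular at zero.

In a model that is differentiable in quadratic mean with positive information, every best regular estimator is asymptotically linear with the efficient influence function (van der Vaart, 1998, Lemma 8.14). Hence $\sqrt n\tilde\theta\to0$ in probability under $P_0$. By the second-moment bound, the same holds under the mixture $\bar P$ of Step 2.

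The pairs $(D_i,Y_i)$ have the same joint law under $\bar P$ as under $P_0^n$. So $\sqrt n\hat\theta\xrightarrow{d}\mathcal N(0,2)$ under $\bar P$. The assumed convergence along every sequence forces $\bar P(\hat\theta\le\tau)\to1/2$, with $\tau$ as in Step 2. Therefore $\sqrt n\tau\to0$, which implies $M_n=o(n)$. □

### A.7 Proof of Theorem 4

We may assume $\epsilon\le1/2$. Use the sparse prior of Appendix A.6, now with

$$\delta=\kappa\sqrt{\log n/n},\qquad k=\lfloor1/(4\delta)\rfloor,\qquad s=\lceil n^\epsilon\rceil,$$

where $\kappa\in(0,1)$ is chosen below. For large $n$, $ks\le\min(r,n)$.

**Step 1: No weights locate the support.** For an index $j$ in one of the groups, let $\mathcal L_j$ be the sample likelihood when the element of $S$ in that group is replaced by $j$. The probability that $j\in S$, given the data and the choices in the other groups, is $\pi_j=\mathcal L_j/\sum_{j'}\mathcal L_{j'}$. The sum runs over the group of $j$.

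Let $U=1-D+DY\in\{-1,1\}$. The corresponding one-observation density with respect to $P_0$ is $d_0+\delta UX_j$, where $d_0\in[3/4,5/4]$ involves only the other groups. The true density is $d_0+\delta UX_{j_0}$ for some $j_0$. Since $UX_j$ has mean zero under $P_0$, a Taylor expansion gives

$$\mathbb E\big[\log(1+\delta UX_j/d_0)\mid S\big]=O(\delta^2).$$

Given $S$, each $\log(\mathcal L_j/\mathcal L_{j'})$ within a group is thus a sum of $n$ independent terms of size $O(\delta)$ and mean $O(\delta^2)$. Apply Hoeffding's inequality and a union bound over at most $n^2$ pairs. With probability tending to one, all these sums are at most $C(\kappa^2+\kappa)\log n$.

Choose $\kappa$ so that this bound is at most $(\epsilon/2)\log n$. Then $\max_j\pi_j\le n^{-\epsilon/2}$ on that event. For any data-dependent nonnegative weights $\hat w$ with sum at most one,

$$\mathbb E\sum_{j\in S}\hat w_j=\mathbb E\sum_j\hat w_j\pi_j\le\mathbb E\max_j\pi_j\longrightarrow0,\tag{12}$$

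where $\pi_j=0$ outside the groups.

**Step 2: The drift has a fixed sign.** On a given fold, let $\hat w_j$ be the weight of $\hat g_\ell$ on $DX_j/2$, and let $\hat v_j$ be the weight of $\hat\alpha_\ell$ on $D(2+X_j/2)$. Given $S$ and the fitted nuisances, the score has mean $\theta_0$ plus the drift

$$\begin{aligned}-\int(\hat g_\ell-g_0)(\hat\alpha_\ell-\alpha_0)\,dP&=-\frac12\sum_j\Big(\frac{\hat w_j}2-\delta1_{j\in S}\Big)\Big(\frac{\hat v_j}2-\delta1_{j\in S}\Big)\\&\le-\frac{k\delta^2}2+\frac\delta4\sum_{j\in S}(\hat w_j+\hat v_j).\end{aligned}$$

The inequality uses $\hat w_j\hat v_j\ge0$. By (12), the right side is $-\delta\{1/8+o_p(1)\}$.

The scores are bounded, so each fold average lies within $O_p(n^{-1/2})=o_p(\delta)$ of its conditional mean. Hence $\hat\theta-\theta_0\le-\delta/10$ with probability tending to one under the mixture. The supremum over $\mathcal P(0,0)$ is at least this probability, which proves the theorem with $c_\epsilon=\kappa/10$. □
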